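# Limits of Routing with Few Shortest Route Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cantor and Gerla represent an optimal routing as a mixture of at most $NA+1$ extremal flows, where $NA$ is the number of arcs. An extremal flow sends all traffic along the unique shortest routes of one metric. This paper determines how much traffic can be guaranteed with only $k$ such flows.

Let $W\ge2$ bound the number of arcs in every minimal cutset between a source and its destination. We construct planar networks of degree three, with uniform traffic and unequal capacities, in which a single routing matrix carries all the traffic while $k$ extremal flows carry at most a fraction arbitrarily close to $1-(1-1/W)^k$. We then prove that this is the exact worst case. The fraction is attained in every network whose traffic can be routed, regardless of its size and of the number of commodities. More generally, we characterize the mixing weights that can be used in all such networks.

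A second example has $NN$ nodes of degree about $\sqrt{NN/2}$, equal capacities, and uniform traffic. One routing matrix again suffices, but on the order of $\sqrt{NN}$ extremal flows are needed to carry any fixed fraction of the traffic.

## I. INTRODUCTION

The extremal flows (EF) method of Cantor and Gerla [1], like the flow deviation method [2], constructs a routing policy by mixing shortest route flows. Each term of the mixture costs one shortest route computation and one stored routing matrix. The number of terms that a good policy requires is therefore a limit on every method of this kind, however the metrics and weights are chosen.

It is shown in [1] that $NA+1$ terms are enough. For approximate solutions, the Frank–Wolfe analysis gives a delay error $O(1/k)$ with $k$ terms, the constant depending on the instance [3]. Fractional packing methods reach a fraction $1-\epsilon$ of the maximum throughput with a number of terms proportional to $\epsilon^{-2}$, times a logarithmic factor and the largest overload that one term can cause [4]. The dependence on $\epsilon^{-2}$ is necessary for general packing problems [5]. For $k=1$, Bley [6] showed that unique shortest routes can lose a factor quadratic in the number of nodes. His approximation guarantee is the smaller of $NA$ and the number of commodities, and a constant on rings.

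In this paper the worst case is found exactly, for every $k$, in terms of the size $W$ of the largest minimal cutset. We show that weights $\lambda_1\ge\dots\ge\lambda_k>0$ can be used in every network with routable traffic and cutsets of size at most $W$ if and only if

$$\lambda_1+\dots+\lambda_{j-1}+W\lambda_j\le1,\qquad j=1,\dots,k. \tag{1}$$

The guaranteed fraction of the traffic is then $1-(1-1/W)^k$. In the worst case, about $W\ln(1/\epsilon)$ extremal flows are necessary and sufficient for a fraction $1-\epsilon$. Section III gives the examples that prove necessity, and Section IV proves that there is no other obstruction. Section VII gives a polynomial lower bound under the conditions of the experiment in [1], namely equal capacities and uniform traffic, in a network of large degree.

Several ingredients have precedents.

- For one commodity, repeated removal of a widest route is classical [7]. The parameter $W$ appears as *parallel width* in [8].
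- The elementary packing argument of Section III is a continuous version of one for integer partitions [9].
- Forcing many commodities through a common pair of nodes is a familiar device for unique shortest routes [6].
- The counting of merging routes in Section VII follows Coppersmith and Elkin [10].
- Closest to Section IV is a theorem of Artstein-Avidan, Falah, and Slomka [11]: every point of a zonotope is the midpoint of a vertex and another point of the zonotope. In routing terms, this treats commodities with two routes each.

The main new step is Fact 3. It shows that, after the commodities exchange some of their flow, one metric selects a wide route for all of them at once.

## II. THE ROUTING PROBLEM WITH $k$ EXTREMAL FLOWS

Consider a directed network with $NN$ nodes and $NA$ arcs. Arc $e$ has capacity $C_e\ge0$. The requirement matrix $R$ is a list of commodities, and commodity $i$ has source $s_i$, destination $t_i\ne s_i$, and rate $r_i>0$. The requirement is *uniform* if every ordered pair of distinct nodes has rate 1. A *route* is a path without repeated nodes, and $\chi_P$ is the incidence vector of the arcs of route $P$. A *link* is a pair of opposite arcs of equal capacity.

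A vector $c$ *carries* $aR$ if there are nonnegative flows $x^i$ of value $a$ from $s_i$ to $t_i$, cycles being allowed, such that

$$\sum_i r_ix^i\le c. \tag{2}$$

A *routing matrix* prescribes one next node for each node and destination.

A *metric* is an assignment of positive lengths to the arcs. If each commodity $i$ has a unique shortest route $P_i$ under some metric, then

$$\phi=\sum_i r_i\chi_{P_i}$$

is an *extremal flow*. Thus ties are broken by perturbing the lengths, which ensures that $\phi$ is an extreme point of the set of multicommodity flows. We shall use the following consequence of uniqueness.

*Consistency:* If two routes of an extremal flow both visit $u$ and later $v$, they coincide between $u$ and $v$.

The problem is the following.

**Given:** a network in which $C$ carries $R$, and an integer $k\ge1$.

**Maximize:** $\lambda_1+\dots+\lambda_k$, over weights $\lambda_j\ge0$ and extremal flows $\phi^1,\dots,\phi^k$, not necessarily distinct.

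**Constraint:** $\sum_j\lambda_j\phi^j\le C$.

The maximum is denoted by $\Lambda_k$. It is the largest multiple of $R$ that a mixture of $k$ extremal flows can deliver. A vector $\lambda$ is *realizable* if the constraint holds for some choice of the $\phi^j$. Zero weights are dropped, and the others are listed in nonincreasing order.

A *cutset* of commodity $i$ is a set of arcs that meets every route from $s_i$ to $t_i$ and has no proper subset with this property. The *width* of the network is the largest size of a cutset of any commodity. A ring of links, for example, has width 2.

Throughout, we write $\rho_j=1-\lambda_1-\dots-\lambda_j$ and $\rho_0=1$. Condition (1) says that $\lambda_j\le\rho_{j-1}/W$, or equivalently that $\rho_j\ge(1-1/W)\rho_{j-1}$. It therefore implies

$$\lambda_1+\dots+\lambda_k\le1-(1-1/W)^k, \tag{3}$$

with equality for

$$\lambda_j=\frac1W\Bigl(1-\frac1W\Bigr)^{j-1}. \tag{4}$$

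## III. WORST CASE NETWORKS

### A. Chains of Ladders

Fix $W\ge2$. A *ladder* consists of two paths of links, $u_1\cdots u_W$ and $v_1\cdots v_W$, and the $W$ *rungs* $u_zv_z$. The direction from $u_z$ to $v_z$ is called *forward*. A *chain* is a sequence of ladders in which node $v_W$ of each ladder is linked to node $u_1$ of the next. Its *entrance* is the first $u_1$ and its *exit* is the last $v_W$. A path of links, called a *tail*, may be attached to each of these two nodes.

Such a network is planar and has at most three links at each node. Every route from the entrance to the exit uses at least one rung of each ladder in the forward direction.

**Fact 1:** A chain, with or without tails, has width at most $W$ for any requirement matrix.

*Proof:* Let $K$ be a cutset from $s$ to $t$, and let $S$ be the set of nodes reachable from $s$ without using $K$. The arcs leaving $S$ belong to $K$ and meet every route from $s$ to $t$. By minimality they form all of $K$.

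Also by minimality, each arc of $K$ lies on a route from $s$ to $t$ that uses no other arc of $K$. After that arc, the route stays outside $S$. Hence all arcs of $K$ end in the component $S'$ that contains $t$ when $S$ is deleted.

The sets $S$ and $S'$ are disjoint and connected, and they are joined by $|K|$ links. These links, together with spanning trees of $S$ and $S'$, give $|K|-1$ independent cycles through one common link. Every cycle lies within a ladder, so all of these lie in the same ladder. A ladder has $3W-2$ links and $2W$ nodes, and thus only $W-1$ independent cycles. Therefore $|K|\le W$. Q.E.D.

For $0<a\le1/W$, a ladder *of type $a$* has $W-1$ rungs with *share* $a$ and one rung with share $1-(W-1)a$. The shares add up to 1. We say that $\lambda$ *fits with slack $\delta$* if each index $j$ can be assigned to a rung so that the total weight on every rung is at most its share plus $\delta$.

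**Fact 2:** If $\lambda$ fits a ladder of type $a$ with slack $\delta$, and $\lambda_j>a+\delta$, then

$$\lambda_1+\dots+\lambda_j\le1-(W-1)a+\delta .$$

*Proof:* Each of $\lambda_1,\dots,\lambda_j$ is too large for the first $W-1$ rungs. All of them are therefore assigned to the remaining rung. Q.E.D.

### B. The Lower Bound

**Theorem 1:** For every $W\ge2$ and $\zeta>0$ there is a planar network of links, of degree at most three and width at most $W$, with uniform requirement and with the following properties.

1) One routing matrix delivers all of $R$ within the capacities.

2) For every $k$, every realizable $\lambda$ satisfies

$$\lambda_1+\dots+\lambda_{j-1}+W\lambda_j\le1+\zeta,\qquad j=1,\dots,k. \tag{5}$$

In particular, $\Lambda_k\le(1+\zeta)\bigl[1-(1-1/W)^k\bigr]$ for every $k$.

*Proof:* Let $p=\lceil3/\zeta\rceil$ and $\delta=1/(Wp)$. Form a chain with one ladder of each of the types $\delta,2\delta,\dots,p\delta=1/W$. It has $n_0=2Wp$ nodes. Attach two tails of $M=6n_0/\delta$ nodes each. Give a rung of share $\sigma$ the capacity $(\sigma+\delta)M^2$, and give every other link the capacity $NN^2$. The bound on the width is Fact 1.

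To prove 1), observe that one rung from each ladder, together with all links that are not rungs, forms a spanning tree. We choose such a tree for each destination and send all traffic for that destination along it. This defines a routing matrix. For the $M$ destinations in either tail, the rungs are chosen so that a rung of share $\sigma$ serves at most $\sigma M+1$ of them. For the other $n_0$ destinations the choice is arbitrary.

A destination in the exit tail uses its rungs only forward, for at most $M+n_0$ sources. A destination in the entrance tail uses them only backward, again for at most $M+n_0$ sources. The load of a rung in either direction is therefore at most

$$(\sigma M+1)(M+n_0)+n_0(2M+n_0)\le\sigma M^2+6Mn_0=(\sigma+\delta)M^2 .$$

No other arc has load above $NN^2$.

To prove 2), consider the $M^2$ commodities from the entrance tail to the exit tail. By consistency, an extremal flow sends all of them along the same route from the entrance to the exit. In each ladder, $\phi^j$ thus places load at least $M^2$ on some forward rung, to which we assign $j$. It follows that a realizable $\lambda$ fits every ladder with slack $\delta$. The ladder of type $1/W$ gives

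$$\lambda_1\le1/W+\delta,\qquad\sum_j\lambda_j\le1+W\delta .$$

If $\lambda_j\le2\delta$, the left side of (5) is at most $1+W\delta+2(W-1)\delta$.

If $\lambda_j>2\delta$, let $a$ be the largest multiple of $\delta$ strictly below $\lambda_j-\delta$. Then $\delta\le a<1/W$, so the chain has a ladder of type $a$. Also $a\ge\lambda_j-2\delta$. By Fact 2,

$$\lambda_1+\dots+\lambda_j\le1-(W-1)(\lambda_j-2\delta)+\delta,$$

so the left side of (5) is at most $1+(2W-1)\delta$.

In both cases it is at most $1+3W\delta=1+3/p\le1+\zeta$. The bound on $\Lambda_k$ follows by applying (3) to $\lambda/(1+\zeta)$. Q.E.D.

### C. An Example with Few Arcs

A much shorter chain gives the same order of magnitude. It shows that the bound $NA+1$ of [1] is correct within a constant factor at every width, even for approximate solutions.

**Theorem 2:** For every $W\ge2$ and $0<\epsilon\le1/2$ there is a network with one commodity, width at most $W$, and $O(W\log(1/\epsilon))$ arcs, in which $C$ carries $R$ and $\Lambda_k\ge1-\epsilon$ requires

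$$k>\tfrac14(W-1)\ln(1/\epsilon).$$

*Proof:* Take a chain without tails, with one ladder of each type $2^{-t}/W$, $t=0,\dots,\lceil\log_2(1/\epsilon)\rceil$. Give each rung a capacity equal to its share, and every other link capacity 1. These capacities carry one commodity of rate 1 from the entrance to the exit.

A realizable $\lambda$ fits every ladder with slack 0, so $\lambda_1\le1/W$. If $\lambda_j>\epsilon/W$, some type $a$ satisfies $\lambda_j/2\le a<\lambda_j$. Fact 2 then gives $\rho_j\ge(W-1)\lambda_j/2$, and hence

$$\rho_{j-1}=\rho_j+\lambda_j\le e^{2/(W-1)}\rho_j .$$

These indices $j$ form an initial segment, and the remaining weights add up to at most $k\epsilon/W$. Therefore

$$\rho_k\ge e^{-2k/(W-1)}-k\epsilon/W .$$

If $k\le\frac14(W-1)\ln(1/\epsilon)$, the right side is at least $\sqrt\epsilon-\frac14\epsilon\ln(1/\epsilon)$. This exceeds $\epsilon$, because $\epsilon^{-1/2}>1+\frac12\ln(1/\epsilon)$. Q.E.D.

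## IV. ATTAINING THE BOUND

### A. Removal of One Extremal Flow

The examples above exploit what is in effect a single stream of traffic. One might expect worse examples with many interacting commodities, since routes selected separately for them need not be shortest under any common metric. The next fact rules this out. The common metric is the vector of dual prices of an auxiliary linear program.

**Fact 3:** Let the width be at most $W$, let $c$ carry $aR$, and let $0<\theta\le a/W$. Then there is an extremal flow $\phi$ such that $c-\theta\phi$ carries $(a-\theta)R$.

*Proof:* Suppose first that $\theta<a/W$. Define the *deficiency* of a single commodity flow $x$ by

$$D(x)=\sum_e\max(\theta-x_e,\,0).$$

Consider the following problem over nonnegative flows $x^i$ of value $a$ from $s_i$ to $t_i$:

$$\min\sum_i r_iD(x^i)\quad\text{subject to}\quad\sum_i r_ix^i\le c. \tag{6}$$

It can be written as a linear program, which is feasible and bounded below. Fix an optimal solution $(x^i)$, and let $w\ge0$ be optimal dual prices for the capacity constraints. By linear programming duality, $(x^i)$ minimizes $\sum_i r_i[D(x^i)+w\cdot x^i]$ when the capacity constraints are dropped. This relaxed problem separates by commodity. Hence each $x^i$ minimizes

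$$D(x)+w\cdot x \tag{7}$$

over all nonnegative flows of value $a$ from $s_i$ to $t_i$.

Fix $i$. There is a route $Q$ from $s_i$ to $t_i$ with $x^i_e>\theta$ on all its arcs. Otherwise the arcs with $x^i_e\le\theta$ would contain a cutset, on which the total flow would be at most $W\theta<a$. This is impossible, since $x^i$ decomposes into cycles and routes of total weight $a$, and each of these routes meets the cutset.

Now let $P$ be any route from $s_i$ to $t_i$ that is shortest under $w$. We claim that

$$x^i_e\ge\theta\quad\text{for every arc $e$ of }P. \tag{8}$$

Replace $x^i$ by $x^i+\tau(\chi_P-\chi_Q)$, where $\tau>0$ is small enough that the flow on $Q$ stays above $\theta$. The term $w\cdot x$ does not increase, because $P$ is shortest. The deficiency stays zero on $Q$ and does not increase on any other arc. If some arc of $P$ had $x^i_e<\theta$, that arc would not belong to $Q$, and its deficiency would strictly decrease. This contradicts the minimality of (7), and (8) follows.

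Number the arcs $e=1,\dots,NA$ and put $l_e=w_e+\beta2^{-e}$. Distinct routes receive distinct total perturbations. For small $\beta>0$, each commodity therefore has a unique shortest route $P_i$ under $l$, and $P_i$ is also shortest under $w$. Let $\phi$ be the corresponding extremal flow. By (8), $x^i-\theta\chi_{P_i}$ is a nonnegative flow of value $a-\theta$. Moreover,

$$\sum_i r_i(x^i-\theta\chi_{P_i})\le c-\theta\phi ,$$

as required.

For $\theta=a/W$, take a sequence of smaller values tending to $\theta$. There are finitely many extremal flows, so one of them serves for a whole subsequence. The pairs $(c,a)$ for which $c$ carries $aR$ form a polyhedron, which is closed, so we may pass to the limit. Q.E.D.

### B. The Algorithm

Let the weights $\lambda_1,\dots,\lambda_k$ be fixed in advance and satisfy (1).

**Step 0—Initialization:** Let $c=C$ and $j=1$.

**Step 1—Flow Generation:** Apply Fact 3 to $c$ with $a=\rho_{j-1}$ and $\theta=\lambda_j$. Call the resulting extremal flow $\phi^j$.

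**Step 2—Update:** Replace $c$ by $c-\lambda_j\phi^j$. If $j=k$, stop. Otherwise increase $j$ by one and go to Step 1.

If the data are rational and the inequalities (1) are strict, no limit is needed in Fact 3. Step 1 then consists of one linear program and one shortest route computation, and it takes polynomial time.

### C. The Exact Worst Case

**Theorem 3:** Let $W\ge2$, and consider all networks of width at most $W$ in which $C$ carries $R$.

1) Weights $\lambda_1\ge\dots\ge\lambda_k>0$ are realizable in all these networks if and only if they satisfy (1).

2) The infimum of $\Lambda_k$ over these networks is exactly $1-(1-1/W)^k$.

3) If the $k$ weights are required to be equal, the corresponding infimum is exactly $k/(k+W-1)$.

*Proof:* Assume (1). We show by induction that $c$ carries $\rho_{j-1}R$ at the start of iteration $j$. This holds for $j=1$ by assumption. Since $0<\lambda_j\le\rho_{j-1}/W$, Fact 3 applies, and after Step 2 the vector $c$ carries $\rho_jR$. In particular the final vector $C-\sum_j\lambda_j\phi^j$ is nonnegative, so $\lambda$ is realizable.

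Conversely, if $\lambda$ violates (1), then it violates (5) for small $\zeta$. It is then not realizable in the network of Theorem 1. This proves 1).

Part 2) follows from the weights (4) and the last statement of Theorem 1. For equal weights, (1) reduces to $(k+W-1)\lambda_1\le1$ and (5) reduces to $(k+W-1)\lambda_1\le1+\zeta$. This proves 3). Q.E.D.

The case $k=1$ is of separate interest. It says that some metric with unique shortest routes has maximum utilization at most $W$ times that of the best multicommodity flow. For any fixed $\epsilon>0$, a metric within the factor $W+\epsilon$ can be found in polynomial time.

## V. FEASIBILITY AND DELAY

Assume now that all capacities are positive. The average delay of a multicommodity flow $f<C$ that satisfies $R$ is

$$T(f)=\frac1\gamma\sum_e\frac{f_e}{C_e-f_e},$$

where $\gamma$ is the total arrival rate [1]. The preceding results give a sharp threshold on the number of extremal flows needed to obtain finite delay.

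**Theorem 4:** Let $W\ge2$, $0<\eta<1$, and $\epsilon=(1-1/W)^k$.

1) Suppose $\epsilon<\eta$. In a network of width at most $W$, let $f$ satisfy $R$ with $f\le(1-\eta)C$. Then some convex combination $f'$ of $k$ extremal flows has $f'<C$ and

$$T(f')\le\frac{\eta}{\eta-\epsilon}\,T(f).$$

2) Suppose $\epsilon>\eta$. Then there is a network of width at most $W$ in which one routing matrix keeps every utilization at most $1-\eta$, while every convex combination of $k$ extremal flows exceeds some capacity.

*Proof:* For 1), apply Theorem 3 with $f$ as the capacity vector and with the weights (4). Divide the resulting sum by $1-\epsilon$. This gives a convex combination $f'\le f/(1-\epsilon)<C$. Since $C_e\le(C_e-f_e)/\eta$,

$$\frac{f'_e}{C_e-f'_e}\le\frac{f_e}{C_e-f_e-\epsilon C_e}\le\frac{1}{1-\epsilon/\eta}\cdot\frac{f_e}{C_e-f_e}.$$

Summing over the arcs proves 1).

For 2), choose $\zeta>0$ with $(1+\zeta)(1-\epsilon)<1-\eta$. Take the network of Theorem 1 and divide its capacities by $1-\eta$. A convex combination within the new capacities would give $\Lambda_k\ge1-\eta$ for the original ones, contrary to Theorem 1. Q.E.D.

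The starting procedure of [1, Sec. VII] begins with one extremal flow and adds one per iteration. With ties broken as in Section II, it cannot find a feasible flow in the network of part 2) until it holds more than $k$ extremal flows. For large $W$, this takes about $W\ln(1/\eta)$ iterations, whatever penalty function is used.

## VI. EXTENSIONS

*1) Width at the optimum.* Suppose that $f$ uses only routes that are shortest under a metric $l^*$. This holds for the minimum delay flow, with $l^*_e=\partial T/\partial f_e$ [1, Sec. IV-C]. Let $G_i$ be the union of the shortest routes of commodity $i$. Then part 1) of Theorem 4 needs only that the cutsets *within each $G_i$* have at most $W$ arcs.

To see this, restrict $x^i$ to $G_i$ throughout Section IV, and use the metric $Bl^*+l$ in Fact 3, with $B$ large. The routes from $s_i$ to $t_i$ in $G_i$ are exactly the shortest routes under $l^*$. The new metric therefore selects a route that is shortest under $w$ within $G_i$, which is all that (8) requires.

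*2) Separate weights for each commodity.* The bound on throughput in Theorem 1 remains true if each commodity chooses its own weights for the same $k$ metrics, all with a common sum. Indeed, the average weights of the $M^2$ commodities from the entrance tail to the exit tail have that sum, and they fit every ladder with slack $\delta$. Splitting the master problem by commodity thus does not improve the worst case.

*3) Other rules for ties.* If ties may be broken differently for different destinations, consistency can fail. The worst case values in Theorem 3 do not change. Replace the uniform requirement of Theorem 1 by a single commodity of rate $M^2$ from the entrance to the exit. The proof of (5) then applies to any $k$ routes.

## VII. APPLICATION: A SYMMETRIC RING WITH EQUAL CAPACITIES

The networks of Section III have cut nodes and unequal capacities. We now show that many extremal flows can be needed even when all nodes and all arcs are alike.

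Let $N\ge3$ and $L=8N+1$. The nodes are the pairs $(a,x)$, where the *layer* $a$ is taken modulo $L$ and $x$ is taken modulo $N$. Every node is linked to every node of the two adjacent layers. Thus $NN=N(8N+1)$, every node has $2N$ links, and any arc can be mapped to any other by a symmetry of the network. The requirement is uniform, and every arc has capacity

$$C_0=8N^2+2N+1 .$$

Note that $L^2/8\le C_0\le9N^2$.

**Theorem 5:** In this network one routing matrix delivers all of $R$ within the capacities, and

$$\frac{k}{24N}\le\Lambda_k\le\frac{9k}{N},\qquad k=1,\dots,N.$$

*Proof:* We first describe the routing matrix. Let the destination be $(b,y)$.

- A node in a layer adjacent to $b$ forwards directly to the destination.
- A node $(b,x)$ with $x\ne y$ forwards to $(b+1,x+y)$.
- Any other node $(a,x)$ forwards to the node with second coordinate $x+y$ in the adjacent layer nearer to $b$.

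Fix distinct source and destination layers. After $t$ steps, the commodity with coordinates $(x,y)$ moves from coordinate $x+ty$ to coordinate $x+(t+1)y$, or to $y$ at the last step. In either case the arc determines $(x,y)$. Hence these $N^2$ commodities place load 1 on each arc along their way.

The arcs from one layer to an adjacent one are used by $1+2+\dots+4N=8N^2+2N$ ordered pairs of distinct layers. Commodities within a layer add at most 1 to any arc. No load exceeds $C_0$.

For the upper bound on $\Lambda_k$, take any extremal flow and let $\mu$ be its largest arc load. There are at least $4N^4$ commodities from layers $0,\dots,2N$ to layers $4N,\dots,6N$. Each of their routes contains a segment that crosses one of the two sectors between these groups, from the first group to the second. So a set of $S\ge2N^4$ of these routes cross the same sector in the same direction.

Number the layers of that sector $0,1,2,\dots$ in the direction of travel, starting with the boundary layer of the first group. For each such route $P$ and $t=1,\dots,2N$, let $e_t(P)$ be the arc by which its segment first enters layer $t$. Let $v_t(P)$ be the head of this arc.

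Suppose that $v_t(P)=v_t(Q)$ and $v_{t'}(P)=v_{t'}(Q)$ with $t<t'$. Both routes visit these two nodes in the same order, so consistency gives $e_{t'}(P)=e_{t'}(Q)$. Thus each ordered pair $(P,Q)$ has at most one index $t$ at which the nodes $v_t$ agree and the arcs $e_t$ differ.

For each $t$, at least $S^2/N$ ordered pairs have the same $v_t$, by the Cauchy–Schwarz inequality. At most $S\mu$ ordered pairs have the same $e_t$. Summing over $t$,

$$2N\Bigl(\frac{S^2}{N}-S\mu\Bigr)\le S^2,$$

so $\mu\ge S/(2N)\ge N^3$. Every weight in a realizable vector is therefore at most $C_0/N^3\le9/N$.

For the lower bound on $\Lambda_k$, fix $j\in\{1,\dots,N\}$. Partition the nodes into the $N$ paths

$$(0,x),\ (1,x+j),\ \dots,\ (L-1,\,x+(L-1)j),$$

which we call *lanes*. Give the arcs of the lanes, in both directions, length 1. Give all other arcs length $3L$, and perturb slightly to obtain an extremal flow $\phi^j$.

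Any two lanes are linked, so a shortest route either stays in one lane or changes lanes exactly once. An arc outside the lanes then carries only commodities from one particular lane to another, and its load is at most $L^2$. An arc of a lane carries only commodities that begin or end in that lane, and its load is at most $2L^2N$.

Each arc belongs to a lane for at most one value of $j$. Hence $\phi^1+\dots+\phi^k$ has load at most $2L^2N+kL^2\le3L^2N\le24NC_0$ on every arc. The weights $\lambda_j=1/(24N)$ are therefore realizable. Q.E.D.

In this network, any method that mixes extremal flows needs at least $N/18\ge\sqrt{NN}/54$ of them to deliver half of the traffic.

## VIII. CONCLUSION

Among networks of width at most $W$ whose traffic can be routed, $k$ extremal flows guarantee exactly the fraction $1-(1-1/W)^k$ of the traffic. Planar networks of degree three with uniform traffic come arbitrarily close to this limit, even though a single unrestricted routing matrix serves them completely. The limit can always be attained with weights fixed in advance. For a relative loss $\epsilon$ in throughput, the count $NA+1$ of [1] can thus be replaced by $\lceil W\ln(1/\epsilon)\rceil$, and by nothing of smaller order in $W$ and $\epsilon$.

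The attainability result concerns the size of the mixture. It does not assert that the EF method finds such a mixture, and each program (6) is as large as the original routing problem. Also, our examples have either unequal capacities or large degree. The number of extremal flows required when bounded degree, equal capacities, and uniform traffic hold together is not determined here.
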